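# A Short Derivation of the Polar of the Divisible Mixing Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega$ be the polar of the convex hull of $S=\{(x,y)\in\mathbb R_+\times\mathbb Z^n : x+B_iy_{ij}\ge b_{ij},\ 1\le j\le n_i,\ 1\le i\le m\}$, where $n=\sum_i n_i$ and $B_1|\cdots|B_m$. Zhao and de Farias described $\Omega$ by $O\big(\frac nm(\frac nm+2)^{m-1}\big)$ inequalities, which they generate by an elimination algorithm. We prove their theorem in two short steps: we take the first value of $x$ at which a candidate cut fails, and we write this value as a telescoping sum of remainders. The result is a description in closed form with at most $\prod_i(n_i+1)$ inequalities besides the sign constraints. This bound is attained for every choice of the $n_i$'s. Still for divisible $B_i$'s, the same sum gives new proofs of two later results, namely an irredundant description of $\Omega$ and polynomial-time separation for arbitrary $m$.

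**Keywords:** mixed-integer programming, mixing set, divisible capacities, polar, extended formulation

## 1 Introduction

Many of the cutting planes used in mixed-integer programming come from small sets whose convex hulls are well understood. The mixed-integer rounding cut of Nemhauser and Wolsey [10], for instance, comes from the single constraint $x+y\ge b$ with $x\ge0$ and $y$ integer, see Marchand and Wolsey [9]. Günlük and Pochet [7] described the convex hull when several such constraints share the variable $x$. The case of two coefficients for the integer variables, one dividing the other, was settled by van Vyve [11] and by Constantino et al. [4].

This paper concerns $P=\operatorname{conv}(S)$, where

$$S=\{(x,y)\in\mathbb R_+\times\mathbb Z^n : x+B_iy_{ij}\ge b_{ij},\ j\in N_i,\ i\in M\}.$$

Here $M=\{1,\dots,m\}$, $N_i=\{1,\dots,n_i\}\neq\emptyset$, and $n=\sum_{i\in M}n_i$. The data are rational, and the *capacities* satisfy $0<B_1<\dots<B_m$. Except in Section 5, each capacity divides the next.

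Zhao and de Farias [12] studied the polar $\Omega$ of $P$, that is, the set of normalized coefficient vectors of its valid inequalities. Their main theorem [12, Theorem 2] states that a certain algorithm produces a full description of $\Omega$ with

$$I(\Omega)=O\left(\frac nm\left(\frac nm+2\right)^{m-1}\right) \tag{1}$$

inequalities. (Sign constraints are not counted in $I(\Omega)$.) The description has polynomial size when $m$ is fixed or $B_m/B_1$ is polynomially bounded in $n$. Their proof attaches an infinite sequence of inequalities to each constraint of $S$. It then thins each sequence, one capacity at a time, by alternating a deletion lemma with a partition lemma.

Three later papers give other routes to $\Omega$. Zhao and de Farias [13] determined the extreme points and extreme rays of $P$, showed that there can be exponentially many extreme points, and proved that optimization over $S$ is polynomial. Conforti, Di Summa and Wolsey [2] obtained an extended formulation of $P$ of quadratic size, by expanding numbers in the mixed base given by the capacities. The simplest treatment known to us is that of Conforti and Zambelli [3]. They apply a unimodular transformation, solve the transformed problem by dynamic programming, and derive an extended formulation from the algorithm.

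Our proof of (1) needs no change of variables, no algorithm, and no polyhedral theory. We regard $x$ as time, so that the largest right-hand side a cut can have at $x$ is a weighted count of periodic events in $[0,x]$. At the *first* time a cut fails, events of larger period must have occurred recently. Going backwards through these events, we find that each gap is smaller than a modulus for which its residue is known. The gaps are therefore determined, and their sum is $x$. This one choice and one sum replace the repeated deletion and partition of [12], and they give the inequalities by a formula.

Some ingredients are borrowed. The normalization of the cuts, the inequalities $ine$ and *basic*, and the use of *basic* to shift $x$ by one capacity all come from [12], where the shift underlies Theorem 1 and Lemma 1. Examining the first failure is a classical device in real-time scheduling, see Liu and Layland [8]. Test points obtained by successive rounding also appear in that field, see Bini and Buttazzo [1]. Its connection with mixing sets was developed by Deppert and Jansen [5].

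Sections 2 and 3 contain the proof. The former reduces $\Omega$ to finitely many inequalities, and the latter computes and counts them. In Section 4 we show that the count is sharp and derive versions for $\Omega$ of the results in [2, 3, 13]. In Section 5 we discuss what survives without divisibility.

## 2 A Finite Description of Ω

In this section we attach one inequality to each $x\ge0$. We then show that only finitely many values of $x$, which we call *critical*, are needed.

Let $E=\{ij: i\in M,\ j\in N_i\}$ be the set of *rows*. For $e=ij$, let

$$C_e=B_i,\qquad \tau_e=\lceil b_e/C_e\rceil,\qquad \gamma_e=b_e-(\tau_e-1)C_e\in(0,C_e].$$

Any coordinate of a point of $S$ can be increased by 1 without leaving $S$, and every $y\in\mathbb Z^n$ occurs in $S$. So a nontrivial valid inequality, written with $\ge$, has nonnegative coefficients and a positive coefficient on $x$. After scaling, it reads

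$$x+\alpha\ge\sum_{e\in E}\delta_e(\tau_e-y_e), \tag{2}$$

and $\alpha\ge0$ because $(0,\tau)\in S$. As in [12], the *polar* of $P$ is

$$\Omega=\{(\alpha,\delta)\in\mathbb R_+^{n+1} : (2)\text{ is valid for }P\}.$$

The *breakpoints* of row $e$ are the numbers $\gamma_e+kC_e$, $k\in\mathbb Z_+$. For $x\ge0$, the number of them in $[0,x]$ is

$$p_e(x)=1+\lfloor (x-\gamma_e)/C_e\rfloor .$$

**Proposition 1** *A point $(\alpha,\delta)\in\mathbb R^{n+1}_+$ belongs to $\Omega$ if and only if it satisfies*

$$ine(x):\qquad x+\alpha\ge\sum_{e\in E}\delta_ep_e(x)$$

*for all $x\ge0$. Every point of $\Omega$ satisfies*

$$basic:\qquad \sum_{e\in E}\frac{\delta_e}{C_e}\le1 .$$

**Proof** For integer $y_e$, the constraint $x+C_ey_e\ge b_e$ is equivalent to $\tau_e-y_e\le p_e(x)$. Hence, for fixed $x$, the largest right-hand side of (2) over $S$ is that of $ine(x)$. To obtain *basic*, divide $ine(x)$ by $x$ and let $x\to\infty$. □

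The inequality called $ine(r,s,k)$ in [12] is our $ine(\gamma_{rs}+kB_r)$.

We treat the constraint $x\ge0$ as an additional row $0\notin E$, with capacity $C_0=\infty$ and the single breakpoint $\gamma_0=0$. A breakpoint $x>0$ is *critical* if

$$\text{for each } u\in M,\ \text{ some row of capacity greater than } B_u \text{ has a breakpoint in } (x-B_u,\,x]. \tag{3}$$

Let $K$ be the set of critical breakpoints. For $u=m$, only row $0$ qualifies in (3). So $K\subseteq(0,B_m)$, and $|K|\le nB_m/B_1$.

**Theorem 1** $\Omega=\{(\alpha,\delta)\in\mathbb R_+^{n+1} : (\alpha,\delta)$ *satisfies basic and $ine(x)$ for all* $x\in K\}$.

**Proof** By Proposition 1, these inequalities are valid for $\Omega$. Conversely, suppose that $(\alpha,\delta)\ge0$ satisfies *basic* and is not in $\Omega$, so that $ine(z)$ fails for some $z\ge0$. Whenever $ine(z)$ fails, so does the inequality at the last breakpoint in $[0,z]$, because the right-hand sides are equal. Let $x$ be the first breakpoint at which the inequality fails. Then $ine(z)$ holds for all $z\in[0,x)$. Also $x>0$, since $ine(0)$ reads $\alpha\ge0$.

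Suppose that $x$ violates (3) for some $u$. Then $0\notin(x-B_u,x]$, so $x-B_u\ge0$. In the interval $(x-B_u,x]$, a row $e$ has $B_u/C_e$ breakpoints if $C_e\le B_u$, and none otherwise. Passing from $ine(x)$ to $ine(x-B_u)$ thus lowers the left-hand side by $B_u$ and, by *basic*, lowers the right-hand side by

$$\sum_{e:\,C_e\le B_u}\delta_e\frac{B_u}{C_e}\le B_u .$$

So $ine(x-B_u)$ fails as well, a contradiction. Therefore $x\in K$. □

**Example 1** We use the instance of [12, Example 1]:

$$x+y_{11}\ge1.6,\qquad x+y_{12}\ge5.2,\qquad x+5y_{21}\ge9.4,\qquad x+15y_{31}\ge12.5 .$$

It has $(\gamma_{11},\gamma_{12},\gamma_{21},\gamma_{31})=(0.6,\,0.2,\,4.4,\,12.5)$. The breakpoint $14.6$ of row $11$ is critical. Indeed, for $u=1,2,3$, condition (3) is met by the breakpoints $14.4$, $12.5$ and $0$ of rows $21$, $31$ and $0$. The breakpoint $5.2$ of row $12$ is not critical, because $(0.2,5.2]$ contains no breakpoint of row $31$ or row $0$. □

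## 3 A Compact Description of Ω

We now compute the critical breakpoints. Lemma 1 gives a formula for them, from which the main result, Theorem 2, follows by counting. Afterwards we check that the particular list produced in [12] is covered too.

A *chain* is a nonempty sequence $J=(e_1,\dots,e_t)$ of rows in $E$ with strictly increasing capacities. We set $e_{t+1}=0$ and define

$$x(J)=\sum_{h=1}^t d(e_h,e_{h+1}),\qquad\text{where}\qquad d(e,f)=(\gamma_e-\gamma_f)\bmod C_e\in[0,C_e).$$

**Lemma 1** *Every $x\in K$ equals $x(J)$ for some chain $J$.*

**Proof** Let $z_1=x$, and let $e_1$ be a row with breakpoint $z_1$. As long as $e_h\ne0$, consider the rows of capacity greater than $C_{e_h}$. Let $z_{h+1}$ be the last of their breakpoints in $[0,x]$, and let $e_{h+1}$ be one of these rows with breakpoint $z_{h+1}$. The capacities increase, so we end with $e_{t+1}=0$ and $z_{t+1}=0$.

The set of rows considered shrinks at each step, so $z_1\ge z_2\ge\cdots$. Together with (3), this gives

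$$0\le z_h-z_{h+1}\le x-z_{h+1}<C_{e_h},\qquad h=1,\dots,t. \tag{4}$$

By divisibility, $z_h-z_{h+1}\equiv\gamma_{e_h}-\gamma_{e_{h+1}}\pmod{C_{e_h}}$. Hence $z_h-z_{h+1}=d(e_h,e_{h+1})$, and summing over $h$ gives $x=x(J)$. □

**Theorem 2** *Let $B_1|\cdots|B_m$. Then*

$$\Omega=\{(\alpha,\delta)\in\mathbb R_+^{n+1} : (\alpha,\delta)\text{ satisfies } basic \text{ and } ine(x(J))\text{ for all chains }J\}.$$

*This description has*

$$I(\Omega)\le\prod_{i\in M}(n_i+1)\le 2\,\frac nm\left(\frac nm+1\right)^{m-1} \tag{5}$$

*inequalities. In particular, (1) holds.*

**Proof** The inequalities are valid by Proposition 1, and they suffice by Theorem 1 and Lemma 1. A chain selects at most one row of each capacity, so there are $\prod_i(n_i+1)-1$ chains. By the arithmetic-geometric mean inequality, $\prod_i(n_i+1)\le(n/m+1)^m$. Finally, $n/m+1\le2n/m$. □

**Example 1 (Continued)** The chain $J=(11,21,31)$ gives $x(J)=0.2+1.9+12.5=14.6$ and the inequality

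$$14.6+\alpha\ge15\delta_{11}+15\delta_{12}+3\delta_{21}+\delta_{31}.$$

The eleven chains give the values

$$0.2,\ \ 0.6,\ \ 4.4,\ \ 4.6,\ \ 5.2,\ \ 12.5,\ \ 12.6,\ \ 13.2,\ \ 14.4,\ \ 14.6,\ \ 15.2 .$$

All except $5.2$ and $15.2$ are critical. The nine critical values, together with *basic*, give the final description found in [12]. □

The theorem in [12] is stated for the output of the following algorithm, which selects values of $k$ for a given row $rs$.

**Algorithm 1** ([12], restated) Start with the single block $\mathbb Z_+$. For $u=m,m-1,\dots,r$:

1. Keep only the first $B_u/B_r$ elements of each block, or all of them if there are fewer.
2. If $u>r$, split the blocks so that a new one starts at each element congruent modulo $B_u/B_r$ to some $k_{uj}=\lceil(\gamma_{uj}-\gamma_{rs})/B_r\rceil$, $j\in N_u$.

Return the remaining integers.

**Corollary 1** *The sign constraints, basic, and the inequalities $ine(\gamma_{rs}+kB_r)$, with $rs\in E$ and $k$ returned by Algorithm 1, describe $\Omega$. This description satisfies (5), and also $I(\Omega)\le1+nB_m/B_1$.*

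**Proof** By Theorem 1, for the first claim it suffices to show that $k$ is returned whenever $x=\gamma_{rs}+kB_r$ is critical. Suppose that $k$ is discarded in round $u$. Then $k-B_u/B_r,\dots,k$ lie in one block at the start of that round, and in particular $x-B_u>0$. By (3), the interval $(x-B_u,x]$ contains a breakpoint $z=\gamma_{ij}+qB_i$ with $i>u$. The integer

$$\lceil(z-\gamma_{rs})/B_r\rceil=k_{ij}+qB_i/B_r$$

lies in $(k-B_u/B_r,\,k]$ and started a block in round $i$. This is a contradiction.

After step 1, a block meets each residue class at most once, so step 2 splits it into at most $n_u+1$ parts. The final blocks are singletons. Over all rows, the algorithm thus returns at most $\sum_r n_r\prod_{u>r}(n_u+1)=\prod_u(n_u+1)-1$ values. The last bound holds because the first round leaves only values $k<B_m/B_r$. □

A most violated cut (2) for a point $(x^*,y^*)$ is found by maximizing $\sum_e\delta_e(\tau_e-y^*_e)-\alpha$ over $\Omega$. This linear program is bounded, by *basic* and the sign constraints. By Corollary 1, it has polynomial size when $m$ is fixed or $B_m/B_1$ is polynomially bounded in $n$, and it has $O(n)$ constraints when $B_m/B_1$ is bounded.

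## 4 Minimal and Extended Descriptions of Ω

This section draws two further consequences from the proof of Lemma 1. Theorem 3 shows that the description in Theorem 1 is irredundant. It is a polar counterpart of the list of extreme points and rays in [13]. Theorem 4 gives an extended formulation of $\Omega$, a counterpart of those for $P$ in [2, 3].

Both are easier to see in terms of slacks. For $x\geq 0$, let $s_0(x)=x$ and $s_e(x)=(x-\gamma_e)\bmod C_e$ for $e\in E$. Let

$$w_e=\frac{\delta_e}{C_e}\quad(e\in E),\qquad w_0=1-\sum_{e\in E}w_e,\qquad \beta=\sum_{e\in E}w_e(C_e-\gamma_e)-\alpha .$$

Then *basic* reads $w_0\ge0$. Since $C_ep_e(x)=x+C_e-\gamma_e-s_e(x)$, the inequality $ine(x)$ reads

$$G(x):=\sum_{e\in E\cup\{0\}}w_es_e(x)\ge\beta .$$

**Theorem 3** *Let $B_1|\cdots|B_m$. The inequalities basic and $ine(x)$, $x\in K$, define distinct facets of $\Omega$, none of which is defined by a sign constraint. For all positive integers $n_1,\dots,n_m$, there is an instance with $\prod_i(n_i+1)$ such facets.*

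**Proof** We use the finite system of Theorem 1. Any $\delta\ge0$ satisfies all $ine(x)$, $x\in K$, once $\alpha$ is large. So $\Omega$ is full-dimensional and *basic* cannot be dropped. For the first claim, it remains to show that no $ine(x)$, $x\in K$, can be dropped.

Take the rows $e_1,\dots,e_{t+1}$ constructed for $x$ in Lemma 1. We have $s_{e_1}(x)=0$ and, by (4), $s_{e_h}(x)=x-z_h<C_{e_{h-1}}$ for $h>1$. Given $z\ge0$ with $z\ne x$, let $h$ be the first index with $s_{e_h}(z)\ne s_{e_h}(x)$. Such an index exists because $e_{t+1}=0$. We claim that $s_{e_h}(z)>s_{e_h}(x)$. This is clear if $h=1$. If $h>1$, then $z\equiv x$ modulo $C_{e_{h-1}}$. The two slacks are therefore congruent modulo $C_{e_{h-1}}$, and $s_{e_h}(x)$ is the least nonnegative number in their class. This proves the claim.

Now let $w_{e_1},\dots,w_{e_{t+1}}$ be proportional to $1,\varepsilon,\dots,\varepsilon^t$ with sum 1, and let the other weights be zero. For small $\varepsilon>0$, the claim gives

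$$G(x)<\beta:=\min\{G(z) : z\in K\cup\{0\},\ z\ne x\}.$$

The corresponding point $(\alpha,\delta)$ satisfies $ine(0)$, which is $\alpha\ge0$. It violates $ine(x)$ and no other inequality of the system.

For the second claim, let $B_0=1$, $B_i=(n_i+1)B_{i-1}$, and $b_{ij}=jB_{i-1}$. The breakpoints of the rows of capacity $B_i$ are the positive multiples of $B_{i-1}$ that are not multiples of $B_i$. So every integer $x$ with $0<x<B_m$ is a breakpoint. For each $u$, the interval $(x-B_u,x]$ contains a multiple of $B_u$ lying in $[0,B_m)$, and this multiple is a breakpoint of a row of greater capacity, possibly row $0$. Hence $|K|+1=B_m=\prod_i(n_i+1)$. □

Zhao and de Farias [12, Section 4] asked whether their description can be shortened. By Theorem 3, the exact worst case for given $n_i$'s is $\prod_i(n_i+1)$, unless extra variables are allowed.

With extra variables, we can treat the chains as paths. Consider the acyclic digraph with node set $E\cup\{0,\sigma\}$, where $C_\sigma=0$, and with an arc $(e,f)$ whenever $C_e<C_f$. Put $d(\sigma,f)=0$, and give the arc $(e,f)$ the length

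$$\ell(e,f)=d(e,f)\sum_{g\in E\cup\{0\}:\ C_g>C_e}w_g\ +\sum_{g\in E:\ C_e<C_g\le C_f}w_g\,s_g(\gamma_f).$$

These lengths and $\beta$ are affine functions of $(\alpha,\delta)$.

**Theorem 4** *Let $B_1|\cdots|B_m$. A point $(\alpha,\delta)\ge0$ belongs to $\Omega$ if and only if it satisfies basic and there is $\pi\in\mathbb R^E$ such that*

$$\pi_e\le\ell(e,f)+\pi_f\quad\text{for all arcs }(e,f),\qquad\text{where }\pi_\sigma=\beta\text{ and }\pi_0=0. \tag{6}$$

*Thus $\Omega$ has an extended formulation with $n$ extra variables and $O(n^2)$ inequalities, and a most violated cut can be found in polynomial time for arbitrary $m$.*

**Proof** Assume *basic*, so that $w\ge0$. System (6) is solvable exactly when every path from $\sigma$ to $0$ has length at least $\beta$. For one direction, sum (6) along the path. For the other, let $\pi_e$ be the distance from $e\in E$ to $0$.

Consider a path $\sigma=e_0,e_1,\dots,e_{t+1}=0$, where $t\ge0$. Put $z_h=\sum_{l=h}^td(e_l,e_{l+1})$ and $x=z_1$. Then $z_{t+1}=\gamma_0$, and downward induction gives $z_h\equiv\gamma_{e_h}\pmod{C_{e_h}}$ for $1\le h\le t$. In the length of the path, $w_0$ has coefficient $x=s_0(x)$. For $g\in E$ with $C_{e_{h-1}}<C_g\le C_{e_h}$, the coefficient of $w_g$ is

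$$x-z_h+s_g(z_h).$$

This is at least $s_g(x)$, with equality if $g$ has no breakpoint in $(z_h,x]$. So the path has length at least $G(x)$. By the choice of the $z_h$ in Lemma 1, the path constructed there for $x\in K$ has length exactly $G(x)$.

If $(\alpha,\delta)\in\Omega$, then $G\ge\beta$ on $\mathbb R_+$, so all paths from $\sigma$ to $0$ have length at least $\beta$. Conversely, if they do, then $G\ge\beta$ on $K$, and $(\alpha,\delta)\in\Omega$ by Theorem 1. □

## 5 Nondivisible Capacities and Further Research

We close with the case in which the capacities need not divide one another. Proposition 1 does not use divisibility. For $u\in M$, let $L_u$ be the least positive common multiple of $B_1,\dots,B_u$, and replace the interval in (3) by $(x-L_u,x]$. The proof of Theorem 1 then goes through with a shift by $L_u$, and all critical breakpoints lie below $L_m$. For $m=2$, this gives [12, Corollary 1].

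The construction in Lemma 1 also goes through, but the gaps are no longer determined. If $C_{e_h}=B_u$, then $z_h$ is one of at most $L_u/B_u$ breakpoints of $e_h$ in $[z_{h+1},z_{h+1}+L_u)$. Counting the choices from $z_{t+1}=0$ back to $z_1$, we obtain, for arbitrary positive rational capacities, a description of $\Omega$ with

$$I(\Omega)\le\prod_{u\in M}\left(1+n_u\frac{L_u}{B_u}\right).$$

In the divisible case $L_u=B_u$, and this is the first bound in (5).

Eisenbrand and Rothvoß [6] proved that optimization over $S$ is NP-hard for arbitrary capacities, so one should not expect Theorem 4 to extend in full. It would be interesting to know which weaker forms of divisibility still allow the facets of $\Omega$ to be recognized by a condition as simple as (3).
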